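# Conservative Update Forgets: A Lower Bound for Ordering Items with the CU-Sketch

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conservative update never increases the error of a Count Min Sketch estimate, so it is regarded as a free improvement on streams without deletions. This paper shows that it can cost a polynomial factor in memory when the sketch is used to order items by frequency. We assume fully random hash functions and an i.i.d. stream, and we allow any decoder that sees all the counters and the hash values of the two compared items, but not those of other items. When a long tail of rare items dominates the load, we prove that such a decoder does little better than guessing on items that lie a polylogarithmic factor below the error floor. For example, take a Zipf distribution on $n$ items with skew $1/2<\alpha<1$, a stream of length $n^2$, and any fixed number $d\ge2$ of rows. The plain sketch tells the most frequent item from an absent one with $O(1)$ counters. With conservative update, $\Omega(n^{1-\alpha}/\log^3 n)$ counters are necessary and $O(n^{1-\alpha})$ are sufficient.**

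## I. Introduction

Many users of approximate counting need only comparisons. A cache asks whether an arriving item is more popular than the one it would evict [10], and a network monitor asks which flows are the largest. Einziger and Friedman [9] identify this need to order items as the common requirement of the applications they study.

A standard tool for the task is the *Count Min Sketch* (CM-Sketch) [7]. It is often combined with *conservative update* [6, 11], in which an arrival increments only the smallest of its counters. The result is called the *CU-Sketch*. A CU-Sketch estimate always lies between the true count and the CM-Sketch estimate. Accordingly, [9] and later analyses ask how much memory conservative update saves.

In this paper we show that, for ordering items, it can instead waste a polynomial factor. On a long-tailed stream the CM-Sketch has a large error, but most of that error is common to all items and cancels in a comparison. Conservative update lowers the error by pulling the counters together, and this erases the differences between them. We prove that no post-processing of the counters can bring those differences back.

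Our setting is an i.i.d. stream of length $N$ and a sketch with $m$ counters in $d\ge2$ fully randomly hashed rows. A decoder receives the counters and the hash values of two items $x,y$ in random order, and has to say which is which. It does not receive the hash values of other items. We assume that the typical counter is loaded almost entirely by rare items, whose total probability is $\beta$. A parameter $\rho\le \min(1/3,m^{-\varepsilon})$, defined in Section III-C, measures the departure from this condition. Theorem 4.11 shows that every decoder succeeds with probability at most

$$\frac12+C\,d^7\ln^3(1/\rho)\,\frac{m(p_x+p_y)}{\beta}+\bigl(d\ln(1/\rho)\bigr)^{C}\rho^{1/4},\tag{1}$$

where $p_x,p_y$ are the probabilities of the two items and $C$ depends only on $\varepsilon$. For fixed $d$, the threshold $p_x\approx\beta/m$ is tight up to the logarithmic factor.

For Zipf distributions with skew $0<\alpha<1$, this determines the memory needed for ordering up to a factor of $\log^3 n$. Let $x$ have rank $k\le n^{1-\varepsilon}$ among $n$ items, and let $y$ have rank at least $2k$ or be absent. For fixed $d\ge2$ and $n^2\le N\le\exp(n^{\gamma})$, where $\gamma>0$ is a small constant, the following numbers of counters are needed to succeed with probability $0.9$.

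| Skew | CM-Sketch, usual estimates | CU-Sketch, best decoder |
|---|---|---|
| $1/2<\alpha<1$ | $O(k)$ | $\tilde\Theta(k^\alpha n^{1-\alpha})$ |
| $\alpha=1/2$ | $O(k\log n)$ | $\tilde\Theta(\sqrt{kn})$ |
| $0<\alpha<1/2$ | $O(k^{2\alpha}n^{1-2\alpha})$ | $\tilde\Theta(k^\alpha n^{1-\alpha})$ |

Section II reviews earlier work and Section III sets up the model. Section IV proves (1). Section V gives the upper bounds and the results for Zipf distributions, and Section VI discusses consequences and limitations.

## II. Related Work

Einziger and Friedman [9] view the level sets of the counters as a stack of Bloom filters and derive a recursion for the error on a known distribution. We use their level sets in Section IV-B. Ben Mazziane, Alouf and Neglia [1] give per-item upper bounds for i.i.d. streams. Fusy and Kucherov [13] prove that on uniform streams the relative error vanishes below the peelability threshold of the hash hypergraph. All these results concern the size of the usual estimate. We know of no earlier lower bound for arbitrary decoders of the CU-Sketch, and of no earlier proof that it needs asymptotically more memory than the CM-Sketch for a natural task.

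The closest observations are experimental. Bianchi et al. [4] found that infrequent items receive about the same estimate, the *error floor*, and modeled it with a fluid approximation. Fusy and Kucherov [12] observed a similar saturation and raised its relevance to distinguishing items. An error floor does not by itself imply our theorem. The CM-Sketch estimates in the table also agree to first order, and yet they order the items correctly.

Ben Mazziane and Marfoq [2] study streams of distinct items. When each item hashes to all counters but one, they prove that the counters stay together, and they point out the analogy with multiple-choice balls and bins. For that process, Berenbrink et al. [3] proved a short memory property, and Peres, Talwar and Wieder [14] developed the exponential potential method that we adapt. In those settings every arrival makes fresh random choices. In ours an item reuses its hash values, and Sections IV-C and IV-D deal with the resulting dependence. They start from the familiar fact that a short summary of a random function says little about most of its values; see, e.g., [16].

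It is well known that the common error of the CM-Sketch can be subtracted [8, 15]. Our CM-Sketch upper bound is the standard variance argument of Charikar, Chen and Farach-Colton [5], and is included only for comparison.

## III. Preliminaries

### A. The Sketches

There is a finite set of items, and item $z$ has probability $p_z$. An *absent* item has $p_z=0$. The stream consists of $N\ge1$ independent samples from $p$.

A sketch has $d$ rows of $w$ counters, all initially zero, and we write $m=wd$. Item $z$ has a counter $h_r(z)$ in each row $r$. These values are uniform, mutually independent, and independent of the stream. We call $h(z)=(h_1(z),\dots,h_d(z))$ the *tuple* of $z$.

When $z$ arrives, the CM-Sketch increments every counter in $h(z)$. The CU-Sketch increments only those that hold the minimal value. In both, the *estimate* of $z$ is the minimal value in $h(z)$. We denote by $c_v(t)$ the value of counter $v$ in the CU-Sketch after $t$ arrivals, and by $c(t)$ the whole array.

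### B. The Ordering Problem

**Definition** Fix two items $x\ne y$. A *decoder* receives the final array and the tuples $h(x),h(y)$ in uniformly random order. It *succeeds* if it identifies the position of $h(x)$. It may depend on $p,x,y,N,w,d$ and use unlimited computation.

Comparing the two estimates is one such decoder. Debiased and maximum likelihood estimators that inspect the whole array give others.

For a signed measure on a finite set, $\|\cdot\|$ denotes the $\ell_1$ norm. Every decoder for the CU-Sketch succeeds with probability at most

$$\tfrac12+\tfrac14\bigl\|\mathrm{Law}(c(N),h(x),h(y))-\mathrm{Law}(c(N),h(y),h(x))\bigr\|.\tag{2}$$

Applying the same deterministic or random map to two measures does not increase their distance. In particular, for any such maps $R_1,\dots,R_j$,

$$\|\mu-R_1\cdots R_j\mu\|\le\sum_i\|\mu-R_i\mu\|.\tag{3}$$

### C. Diffuse Distributions

**Definition** An instance $(p,x,y,m,N)$ is *$\rho$-diffuse* if there is a set of *light* items, containing neither $x$ nor $y$ and of total probability $\beta>0$, such that the *weights* $q_z=p_z/\beta$ satisfy

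$$q^*:=\max_{z\text{ light}}q_z\le\frac{\rho}{m\ln(N+2)},\qquad \sum_{z\text{ not light}}\min\Bigl(q_z,\frac1m\Bigr)\le\rho.\tag{4}$$

The light weights sum to one, and $mq^*\le\rho$. The second condition allows a few arbitrarily frequent items, as well as many moderately frequent items of small total weight. Section V-B verifies (4) for Zipf distributions.

### D. Two Standard Tools

We use the Chernoff bound in the following form. Let $X$ be a sum of independent variables with values in $[0,q^*]$, let $\mathbb EX\le M$, and let $0<a\le1$. Then each of the events $X>\mathbb EX+aM$ and $X<\mathbb EX-aM$ has probability at most $\exp(-a^2M/(3q^*))$.

*Lemma 3.1:* Suppose that, given information $\mathcal F$, the variables $H_z$ are independent and uniform. Fix $t\le N$, and let $\Delta_z$ be the distance from uniform of the law of $H_z$ given $\mathcal F$ and $c(t)$. Then $\sum_z\mathbb E[\Delta_z^2\mid\mathcal F]\le2\rho/q^*$.

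*Proof* Condition on $\mathcal F$. By Pinsker's inequality, $\mathbb E\Delta_z^2\le2I(H_z;c(t))$. By independence, these mutual informations sum to at most the entropy of $c(t)$. That entropy is at most $m\ln(N+1)\le\rho/q^*$. ∎

## IV. Analyzing What the Sketch Forgets

Suppose that a counter of $x$ and the counter of $y$ in the same row are equal at some time after the last arrival of either item. If later arrivals had fresh random tuples, we could exchange the two counters from then on without changing the distribution. The final array would then not show which counter belongs to $x$.

Sections IV-A and IV-B show that the counters stay close, which will force such meetings to occur often. However, the later tuples are not fresh, since the same items have already shaped the array. We handle this by applying the same exchange argument to the items that collide with $x$ and $y$, then to the items that collide with those, and so on. After a bounded number of steps the items involved are so widely spread that Lemma 3.1 applies.

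Throughout this section, $0<\varepsilon\le1$, $d\ge2$, and the instance is $\rho$-diffuse with $\rho\le\min(1/3,m^{-\varepsilon})$. Write $\ell=\ln(1/\rho)$. Implicit constants depend only on $\varepsilon$, and the constant $C$ in (1) is chosen last. We write $\mathrm{negl}$ for any quantity bounded by $(d\ell)^{O(1)}\rho^{1/4}$.

Let $D=1$ if $w\le\rho^{-1/2}$, and $D=1+\lceil1/\varepsilon\rceil$ otherwise. In both cases $w\rho^{D-1}\le\rho^{-1/2}$. Set

$$\eta=\frac1{500d^3},\quad A=4+\frac{12+D}{\varepsilon},\quad G=\Bigl\lceil\frac{A\ell}{\eta}\Bigr\rceil,\quad\Lambda=16G^2\ell,\quad T=\Bigl\lceil\frac{\Lambda m}\beta\Bigr\rceil.$$

Thus $\Lambda=O(d^6\ell^3)$ and $\beta T\le2\Lambda m$. We may assume that

$$w\ge2,\qquad w(q_x+q_y)\le\eta/2,\qquad(d\ell)^C\rho^{1/4}\le1.\tag{5}$$

Indeed, if $w=1$ then the two tuples are identical. If either of the other conditions fails, then (1) exceeds one for large $C$.

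### A. Good Counters

**Definition** A counter is *bad* if the non-light items hashed to it have total weight above $\eta/w$. The other counters are *good*, and $\mathcal G$ is the set of good counters.

*Lemma 4.1:* Let a counter be chosen independently of the tuples of some set of non-light items. The probability that these items put weight above $\eta/(2w)$ on it is at most $2d\rho/\eta$. Consequently, more than $\eta w$ counters are bad with probability at most $2d^2\rho/\eta^2$.

*Proof* In the first event, the sum of $\min(wq_z,1)$ over the colliding items exceeds $\eta/2$. Its expectation is at most $\sum_{z\text{ not light}}\min(q_z,1/w)\le d\rho$. Both claims follow from Markov's inequality. ∎

Until the end of Section IV-B, fix the tuples of the non-light items so that at most $\eta w$ counters are bad.

**Definition** A light item is *clean* if all its counters are good. For $U\subseteq\mathcal G$, denote $[U]=|U|/m$, and let $Q(U)$ be the weight of the light items whose tuples lie inside $U$.

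*Lemma 4.2:* With probability $1-O(\rho m^{-D})$ over the light tuples, all of the following hold.

1. At each good counter, the light items have weight at most $(1+\eta)/w$, and the light items that are not clean have weight at most $2\eta/w$.
2. For every $U\subseteq\mathcal G$, we have $Q(U)\le[U]^d+\eta[U]$.
3. For every $L\subseteq\mathcal G$, the clean items that touch $L$ have weight at least $(1-2\eta)\bigl(1-(1-[L])^d\bigr)$.

*Proof* The two weights in the first claim have means $1/w$ and at most $\eta/w$. By the AM–GM inequality over the rows, $\mathbb EQ(U)\le[U]^d\le[U]$.

A light item is clean with probability at least $1-\eta$. Given that it is clean, it avoids $L$ with probability at most $(1-[L])^d$, again by AM–GM. Hence the weight in the third claim has mean at least $(1-\eta)(1-(1-[L])^d)\ge[L]/2$.

By the Chernoff bound and $mq^*\le\rho$, the total failure probability is at most $4\sum_{j\ge1}m^j\exp(-\eta^2j/(6\rho))$. We have $\ln m\le\ell/\varepsilon$. By (5), $\eta^2/\rho$ exceeds any required constant multiple of $\ell$ once $C$ is large. ∎

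### B. The Counters Stay Together

For the next two lemmas, fix tuples that satisfy Lemma 4.2 and an arbitrary array $c$.

**Definition** The *rate* $a_v$ of a good counter $v$ is $w/\beta$ times the probability that the next arrival increments it. Denote by $\bar a(U)$ the average rate over $U$. Fix a median value of the good counters, and let $um$ be the number of good counters whose value differs from it.

Every rate is at most $1+2\eta$, and items other than clean ones contribute at most $3\eta$ to it.

*Lemma 4.3:* **Lower levels grow faster:** Let $j'<j$, and suppose that $U=\{v\in\mathcal G:c_v\ge j\}$ and $L=\{v\in\mathcal G:c_v\le j'\}$ are nonempty. Then

$$\bar a(L)-\bar a(U)\ge\frac{u}{2d^2}-8\eta.$$

*Proof* Put $\xi=[U]$, and let $Q_{\ne}$ be the weight of the clean items whose counters are not all equal.

A clean item increments a counter of $U$ only if it lies inside $U$. It then increments at most $d$ counters, and at most $d-1$ if they are not all equal. The clean items not inside $U$ have weight at most $d(1-\xi+\eta)$. Since $w/|U|=1/(d\xi)$, Lemma 4.2 gives

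$$\bar a(U)\le\xi^{d-1}-\bigl(Q_{\ne}/d-(1-\xi)\bigr)^++5\eta.$$

A clean item that touches $L$ increments at least one counter of $L$. Since $1-[L]\ge\xi$,

$$\bar a(L)\ge\frac1d\sum_{i=0}^{d-1}\xi^i-2\eta\ge\xi^{d-1}+\frac{1-\xi}d-2\eta.$$

Subtracting yields $\bar a(L)-\bar a(U)\ge Q_{\ne}/d^2-7\eta$.

Either the good counters above the median or those below it form a set $W$ with $\zeta=[W]\in[u/2,1/2]$. A clean item that touches $W$ without lying inside it has unequal counters. Therefore

$$Q_{\ne}\ge1-(1-\zeta)^d-\zeta^d-3\eta\ge2\zeta(1-\zeta)-3\eta\ge u/2-3\eta.\qquad∎$$

This lemma says nothing when almost all the counters are equal. The next one shows that such a state does not last.

*Lemma 4.4:* Let $\psi m^2$ be the number of unordered pairs of distinct good counters with equal values. The change $\Delta\psi$ in one step satisfies $(w/\beta)\,\mathbb E\Delta\psi\le3du-1/4$.

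*Proof* At most $um^2$ pairs are unequal. Such a pair becomes equal only if its lower counter is incremented. New ties therefore contribute at most $2u$ to the left side.

Suppose that $u\le1/(8d)$, and let $M$ be the set of good counters at the median. Lemma 4.2 gives $Q(\mathcal G)\ge1-3\eta$, so $Q(M)\ge1-3\eta-(1+\eta)du\ge3/4$. Since $w\ge2$, we also have $|M|-d\ge m/3$. An arrival inside $M$ destroys $d(|M|-d)$ ties. Destroyed ties therefore contribute at most $-1/4$.

The total is at most $2u-\frac14\mathbf 1[u\le1/(8d)]\le2u+2du-\frac14\le3du-\frac14$. ∎

*Lemma 4.5:* **Gap lemma:** Fix an interval of $T$ steps. With probability $1-O(\rho m^{-D})$ over the light tuples and the stream, all good counters stay within $G$ of each other throughout the interval, and each of them grows by at least $2G^2\ell$ during it.

*Proof* Fix tuples that satisfy Lemma 4.2. With $\kappa=1/(6d^3)$, define

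$$\Phi_0=\sum_{v,v'\in\mathcal G}e^{\eta(c_v-c_{v'})},\qquad\Phi=e^{\eta\kappa\psi}\Phi_0.$$

Note that $\Phi_0\le\Phi\le2\Phi_0$. One step multiplies the $(v,v')$ term of $\Phi$ by $e^{\eta\chi}$, where $\chi=\Delta c_v-\Delta c_{v'}+\kappa\Delta\psi$. We have $|\chi|\le2$ and $|\Delta\psi|\le\frac1m\sum_{v\in\mathcal G}\Delta c_v$. Hence $\mathbb E\chi^2\le2\,\mathbb E|\chi|\le5\beta/w$. Using $e^{\eta\chi}\le1+\eta\chi+\eta^2\chi^2$ and Lemma 4.4, we get

$$\frac w\beta\,\mathbb E\Delta\Phi\le\eta\Phi\Bigl(B+\frac{u}{2d^2}-\frac1{24d^3}+5\eta\Bigr).\tag{6}$$

Here $B$ is the mean of $a_v-a_{v'}$ when $(v,v')$ is drawn with probability $e^{\eta(c_v-c_{v'})}/\Phi_0$.

To bound $B$, also draw independent integers $g,g'\ge0$ with $\Pr(g\ge i)=\Pr(g'\ge i)=e^{-\eta i}$. Set $j=c_v-g$ and $j'=c_{v'}+g'$. Given $(j,j')$, the counters $v$ and $v'$ are uniform on the level sets $\{c\ge j\}$ and $\{c\le j'\}$ of $\mathcal G$. Thus Lemma 4.3 applies whenever $j'<j$.

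For all $i$ we have $\Pr(g+g'\ge i)\le2e^{-\eta i/2}$. By the Cauchy–Schwarz inequality,

$$\Pr(j\le j')\le\frac2{\Phi_0}\sum_{v,v'}e^{\eta(c_v-c_{v'})/2}\le\frac{2m}{\sqrt{\Phi_0}}.$$

If $\Phi_0\ge4m^2/\eta^2$, this probability is at most $\eta$. Then $B\le-u/(2d^2)+10\eta$, and the bracket in (6) is at most $-\eta$. Otherwise $\Phi\le8m^2/\eta^2$, and the bracket is at most $2$. In both cases,

$$\frac w\beta\,\mathbb E\Delta\Phi\le-\eta^2\Phi+\frac{24m^2}\eta.$$

Initially $\Phi\le2m^2$, so $\mathbb E\Phi\le24m^2/\eta^3$ at all times.

If the interval ends at time $t'$, then $\Phi(t)+(24m^2/\eta)(\beta/w)(t'-t)$ is a nonnegative supermartingale on it. A gap above $G$ forces $\Phi\ge\rho^{-A}$. By the maximal inequality, this happens with probability at most

$$24m^2(\eta^{-3}+2\Lambda d/\eta)\rho^A=O(m^{12}\ell^3\rho^A)=O(\rho m^{-D}).$$

Finally, the number of clean arrivals in the interval is binomial with mean at least $\Lambda m/2$. It is at least $\Lambda m/4$ except with probability $e^{-\Lambda m/16}\le\rho^A$. Each clean arrival increments a good counter, so the average good counter grows by at least $\Lambda/4$. Every good counter then grows by at least $\Lambda/4-2G\ge2G^2\ell$. ∎

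### C. Trails

All tuples are now random again.

**Definition** The *view* $V_t$ consists of $c(t)$ and, for each time $s\in(t,N]$, the tuple of the arrival at time $s$ and a flag saying whether it is light. Denote $t_i=\max(0,N-iT)$.

A view contains no item names. It determines all later views through the update rule, and $V_{t_0}=c(N)$.

**Definition** A *route* of depth $i$ consists of an item $z_0\in\{x,y\}$ and rows $r_1,\dots,r_i$, with consecutive rows distinct. Given a route, draw light items $z_1,\dots,z_i$ independently according to $q$. They form a *trail* if they are distinct and $h_{r_j}(z_j)=h_{r_j}(z_{j-1})$ for all $1\le j\le i$. Denote

$$\Pr\nolimits_i(E)=w^i\Pr(E\text{ holds and }z_1,\dots,z_i\text{ form a trail}).$$

We write $\mathrm{Law}_i$ for laws under this measure, and $Y=(h(x),h(y),h(z_1),\dots,h(z_i))$.

Equivalently, $\Pr_i$ draws the $z_j$ and discards the outcome if they are not distinct. It then copies entry $r_j$ of the tuple of $z_{j-1}$ to $z_j$, and leaves all other hash values independent and uniform. Its total mass is at most one.

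**Definition** For $i\ge1$ and a row $r\ne r_i$, let $Y'$ be $Y$ with the entry $h_r(z_i)$ replaced by an independent uniform counter of row $r$. For $i=0$ and any row $r$, let $Y'$ be $Y$ with $h_r(x)$ and $h_r(y)$ exchanged. Denote

$$\delta_i=\max\bigl\|\mathrm{Law}_i(V_{t_i},Y)-\mathrm{Law}_i(V_{t_i},Y')\bigr\|,$$

where the maximum is over routes and rows. The view is left unchanged in this comparison.

Our goal is to bound $\delta_0$. We first treat a random light item, and then the end of a trail of depth $D$.

*Lemma 4.6:* Let $i\le D$ and $t\ge t_D$, and draw a further light item $z^*$ independently according to $q$. Replacing $h(z^*)$ by an independent uniform tuple changes $\mathrm{Law}_i(V_t,Y,h(z^*))$ by $\mathrm{negl}$.

*Proof* Let $\mathcal F$ contain the names of the stream items and of the trail items. Let it also contain the tuples of all items that are non-light, belong to the trail, or arrive after time $t$. The light items whose tuples are revealed have expected weight at most $(D+\beta DT)q^*=O(\Lambda\rho)$.

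The remaining tuples are independent and uniform given $\mathcal F$, and $(V_t,Y)$ is determined by $\mathcal F$ and $c(t)$. By Lemma 3.1, the remaining items contribute at most

$$\mathbb E\sum_zq_z\Delta_z\le\Bigl(q^*\,\mathbb E\sum_z\Delta_z^2\Bigr)^{1/2}\le\sqrt{2\rho}.\qquad∎$$

*Lemma 4.7:* $\delta_D=\mathrm{negl}$.

*Proof* Fix a route and a row $r\ne r_D$. Give each light item an independent uniform color in $\{1,\dots,D\}$, and keep only the trails in which $z_j$ has color $j$ for every $j\ge1$. This multiplies both laws by the constant $D^{-D}$. Also discard the event that $z_D$ arrives after time $t_D$, whose mass is at most $\beta DTq^*=O(\Lambda\rho)$.

Let $Z$ be the set of items of color $D$ that do not arrive after $t_D$. Let $\mathcal F$ contain the colors, the stream, and all hash values except $h_r(z)$ for $z\in Z$. Apply Lemma 3.1 to these hidden values and to $c(t_D)$, under the original measure $\Pr$.

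Whether a given sequence is one of the remaining trails is determined by $\mathcal F$, because $r\ne r_D$. If it is, it enters $\Pr_D$ with the factor $\prod_jwq_{z_j}$. For this sequence, all of $(V_{t_D},Y)$ except $h_r(z_D)$ is determined by $\mathcal F$ and $c(t_D)$. Hence the remaining distance is at most

$$\mathbb E\sum_{z\in Z}\omega_z\Delta_z,\qquad\omega_z=wq_zW_D(h_{r_D}(z)).$$

Here $W_1$ is the indicator of the counter $h_{r_1}(z_0)$, and

$$W_{j+1}(v)=\sum_{z\text{ of color }j}wq_z\,W_j(h_{r_j}(z))\,\mathbf 1[h_{r_{j+1}}(z)=v].$$

Condition on the colors. The tuples of color $j$ are independent of $W_j$, and $r_j\ne r_{j+1}$. Expanding the squares into off-diagonal and diagonal terms, and using $wq^*\le\rho$, gives

$$\mathbb E\|W_{j+1}\|_1^2\le\mathbb E\|W_j\|_1^2+\rho\,\mathbb E\|W_j\|_2^2,$$

$$\mathbb E\|W_{j+1}\|_2^2\le\tfrac1w\,\mathbb E\|W_j\|_1^2+\rho\,\mathbb E\|W_j\|_2^2.$$

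Thus $\mathbb E\|W_j\|_1^2\le2^{j-1}$ and $\mathbb E\|W_D\|_2^2\le2^D/w+\rho^{D-1}$. It follows that

$$\mathbb E\sum_{z\in Z}\omega_z^2\le wq^*\,\mathbb E\|W_D\|_2^2=O(q^*\rho^{-1/2}).$$

By Cauchy–Schwarz and Lemma 3.1, $\mathbb E\sum_{z\in Z}\omega_z\Delta_z=O(\rho^{1/4})$. ∎

### D. Exchanging Two Counters

We now bound $\delta_i$ in terms of $\delta_{i+1}$. Fix $0\le i<D$, and fix a route and a row $r$ as in the definition of $\delta_i$. Choose two counters of row $r$ as follows.

- If $i=0$, let $b=h_r(x)$ and $b'=h_r(y)$.
- If $i\ge1$, let $b=h_r(z_i)$, and let $b'$ be independent and uniform.

Let $\sigma$ be the transposition of $b$ and $b'$. It acts on tuples, arrays and views by relabeling counters.

**Definition** Let $\mu=\mathrm{Law}_i(V_{t_{i+1}},Y,b')$. For $s\in(t_{i+1},N]$, the map $S_s$ applies $\sigma$ to the tuple at time $s$ if it is flagged light, and changes nothing else. Denote

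$$\bar\mu=\prod_s\tfrac12(\mathrm{id}+S_s)\,\mu,\qquad\nu=\|\mu-\bar\mu\|.$$

The maps $S_s$ are commuting involutions, and $\bar\mu$ is uniform on each orbit of the group they generate. In other words, under $\bar\mu$ each light arrival that hits $\{b,b'\}$ chooses between the two by an independent fair coin.

*Lemma 4.8:* **Fair coins lemma:** $\nu\le O(\Lambda d^2)\,\delta_{i+1}+\mathrm{negl}$.

*Proof* Fix $s$. For $v\in\{b,b'\}$, let $\mu_v$ be $\mu$ restricted to the event that arrival $s$ is light and its entry in row $r$ is $v$. Define an idealized version $\mu_v^\circ$ by taking $(\beta/w)\mu$ and overwriting arrival $s$ with a light tuple whose entry in row $r$ is $v$ and whose other entries are independent and uniform.

The map $S_s$ exchanges $\mu_b^\circ$ and $\mu_{b'}^\circ$. Moreover, $\mu-S_s\mu=(\mathrm{id}-S_s)(\mu_b+\mu_{b'})$, including on the event $b=b'$, where both sides vanish. Hence

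$$\|\mu-S_s\mu\|\le2\|\mu_b-\mu_b^\circ\|+2\|\mu_{b'}-\mu_{b'}^\circ\|.\tag{7}$$

The name of the item that arrives at time $s$ is independent of the hash functions and of the rest of the data. There are two cases.

First, let $i\ge1$ and $v=b'$. Then $(w/\beta)\mu_v$ is obtained by placing $h(z^*)$ at time $s$ and setting $b'=h_r(z^*)$, with $z^*$ as in Lemma 4.6. The measure $(w/\beta)\mu_v^\circ$ is obtained in the same way from a uniform tuple. By Lemma 4.6, their distance is $\mathrm{negl}$.

In every other case $v=h_r(z_i)$, where for $i=0$ we take $z_0$ to be $x$ or $y$ as appropriate. Discard the event that the arriving item is one of $z_1,\dots,z_i$. Its mass is at most $\beta Dq^*\le(\beta/w)D\rho$. The arriving item now extends the trail through row $r_{i+1}=r$. Thus the rest of $(w/\beta)\mu_v$ is obtained from $\Pr_{i+1}$ by placing $h(z_{i+1})$ at time $s$.

By (3), making the other $d-1$ entries of this tuple independent and uniform costs at most $(d-1)\delta_{i+1}$. The resulting measure differs from $(w/\beta)\mu_v^\circ$ only in that $\Pr_i$ is weighted by

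$$J=w\sum_{z\text{ light},\ z\notin\{z_1,\dots,z_i\}}q_z\,\mathbf 1[h_r(z)=v].$$

Given the trail and its tuples, $J$ has mean in $[1-D\rho,1]$ and variance at most $wq^*\le\rho$. Removing this weight costs at most $D\rho+\sqrt\rho$.

Therefore (7) is at most $(4\beta/w)(d\,\delta_{i+1}+\mathrm{negl})$. There are at most $DT$ values of $s$, and $\beta T/w\le2\Lambda d$. The lemma follows from (3). ∎

**Definition** Let $\mathcal M$ be the event that $c_b(\tau)=c_{b'}(\tau)$ for some $\tau\in[t_{i+1},t_i]$, and that no non-light arrival after $t_{i+1}$ hits $b$ or $b'$.

*Lemma 4.9:* **Meeting lemma:** $\mu(\mathcal M^c)\le\nu+2\Lambda m(q_x+q_y)\mathbf 1[i=0]+\mathrm{negl}$.

*Proof* If $i=0$, then $x$ or $y$ arrives after $t_1$ with probability at most $T(p_x+p_y)\le2\Lambda m(q_x+q_y)$. The counters $b,b'$ are independent of the tuples of all other non-light items. For $i\ge1$ they are also independent of the tuples of $x$ and $y$. By (4), the event that one of these independent items arrives after $t_{i+1}$ and hits $b$ or $b'$ has mass at most

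$$\frac2w\sum_{z\text{ not light}}\min(1,DTp_z)=O(\Lambda d\rho).$$

If $t_{i+1}=0$, the two counters are equal at time zero and we are done. Otherwise $[t_{i+1},t_i]$ has $T$ steps. By Lemma 4.1 and (5), outside an event of mass $\mathrm{negl}$, both $b$ and $b'$ are good and at most $\eta w$ counters are bad. Since $\Pr_i\le w^i\Pr$, the failure event of Lemma 4.5 has mass $O(\rho)$.

It remains to bound the mass of the event $E$ on which all of the following hold:

- No non-light arrival after $t_{i+1}$ hits $b$ or $b'$.
- The gap $g=|c_b-c_{b'}|$ stays in $[1,G]$ throughout $[t_{i+1},t_i]$.
- The counter $b$ grows by at least $K=2G^2\ell$ in that interval.

This event is determined by the data, so $\mu(E)\le\bar\mu(E)+\nu$.

Under $\bar\mu$, condition on an orbit in which $b\ne b'$ and the first condition holds. An arrival that hits the pair picks one of the two counters by a fair coin. It increments that counter exactly when the counter does not exceed the minimum over the arrival's other rows. If the higher counter would be incremented, then so would the lower one. Hence each increment of $b$ or $b'$ moves $g$ by one, and at each step a move down is at least as likely as a move up.

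Let $\theta=\pi/(2G+2)$. The function $f(g)=\sin(\theta g)$ is increasing on $[0,G+1]$, and $f(g-1)+f(g+1)=2f(g)\cos\theta$. Therefore $f(g)/(\cos\theta)^{\text{number of moves}}$, stopped when $g$ leaves $[1,G]$, is a nonnegative supermartingale whenever $g$ starts in $[1,G]$. It starts at a value of at most one. Consequently,

$$\bar\mu(E)\le\frac{(\cos\theta)^K}{\sin\theta}\le(G+1)e^{-K\theta^2/2}\le(G+1)\rho=\mathrm{negl}.\qquad∎$$

*Lemma 4.10:* **Reflection lemma:** $\delta_i\le O(\Lambda d^2)\,\delta_{i+1}+4\Lambda m(q_x+q_y)\mathbf 1[i=0]+\mathrm{negl}$.

*Proof* Define a map $\Theta$ on the data. If the two counters are equal at some time in $[t_{i+1},t_i]$, let $\tau$ be the first such time and apply $S_s$ for every $s>\tau$. Otherwise do nothing. This map does not change $\tau$, so it is an involution of each orbit. Hence $\Theta\bar\mu=\bar\mu$, and $\|\mu-\Theta\mu\|\le2\nu$.

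On $\mathcal M$, the transposition $\sigma$ fixes $c(\tau)$ and all later non-light tuples. The update rule commutes with $\sigma$, so on this event $\Theta$ turns $V_{t_i}$ into $\sigma V_{t_i}$. It follows that

$$\bigl\|\mathrm{Law}_i(V_{t_i},Y,b')-\mathrm{Law}_i(\sigma V_{t_i},Y,b')\bigr\|\le2\nu+2\mu(\mathcal M^c).\tag{8}$$

Any fixed relabeling of row $r$ preserves $\mathrm{Law}_i(V_{t_i},Y,b')$. Thus a value $(V,Y,b')$ has the same mass as $(\sigma V,\sigma Y,\sigma b')$, and these two values define the same $\sigma$. The map between them is therefore an involution that preserves the law. Apply it to both measures in (8), and drop the last coordinate. This gives

$$\bigl\|\mathrm{Law}_i(V_{t_i},Y)-\mathrm{Law}_i(V_{t_i},\sigma Y)\bigr\|\le2\nu+2\mu(\mathcal M^c).$$

For $i=0$, we have $\sigma Y=Y'$. For $i\ge1$, use $b'$ as the replacement entry in $Y'$. Then $\sigma Y=Y'$ unless $b$ or $b'$ coincides with another entry of $Y$. This has mass $O(1/w)$, which is $O(\sqrt\rho)$ because $D\ge2$ in this case. Lemmas 4.8 and 4.9 complete the proof. ∎

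### E. Ordering Accuracy

*Theorem 4.11:* For every $0<\varepsilon\le1$ there is a constant $C$ with the following property. Consider a CU-Sketch with $m$ counters in $d\ge2$ fully randomly hashed rows, run on an i.i.d. stream. Suppose that the instance is $\rho$-diffuse with $\rho\le\min(1/3,m^{-\varepsilon})$. Then every decoder, as defined in Section III-B, succeeds with probability at most

$$\frac12+C\,d^7\ln^3(1/\rho)\,\frac{m(p_x+p_y)}{\beta}+\bigl(d\ln(1/\rho)\bigr)^{C}\rho^{1/4}.$$

*Proof* Start from Lemma 4.7, and apply Lemma 4.10 for $i=D-1,\dots,0$. Since $D=O(1)$, we obtain $\delta_0\le4\Lambda m(q_x+q_y)+\mathrm{negl}$. Exchanging $h(x)$ and $h(y)$ is a composition of $d$ exchanges, one per row. By (3), the norm in (2) is at most $d\,\delta_0$. Finally, $\Lambda=O(d^6\ell^3)$. ∎

## V. Results

### A. Upper Bounds

Both bounds below use the decoder that compares the two estimates. The first shows that the threshold in Theorem 4.11 is nearly tight.

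*Lemma 5.1:* Let $p_x>0$ and $p_y\le p_x/2$. The CU-Sketch fails to give $x$ the strictly larger estimate with probability at most

$$\frac{24}{Np_x}+\frac1w\sum_z\min\Bigl(1,\frac{4p_z}{p_x}\Bigr).$$

*Proof* Let $f_z$ be the true count of $z$. By Chebyshev's inequality, $f_x-f_y>Np_x/4$ except with probability $24/(Np_x)$. The estimate of $x$ is at least $f_x$. The estimate of $y$ is at most $f_y$ plus the counts of the items that collide with $y$ in the first row. If these counts sum to at least $Np_x/4$, then the sum of $\min(1,4f_z/(Np_x))$ over the colliding items is at least one. Markov's inequality and concavity give the second term. ∎

The second term is always at most $4/(wp_x)$. For a $\rho$-diffuse instance with $wp_x\ge4\beta$, it is at most $4\beta/(wp_x)+d\rho$. Thus, for fixed $d$, small $\rho$ and large $Np_x$, ordering succeeds once $p_x$ is a large multiple of $\beta/m$.

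*Lemma 5.2:* Number the items in order of decreasing probability. Let $x$ have rank $k$, let $p_x>0$ and $p_y\le p_x/2$, and put $F=\sum_{j>k}p_j^2$. The CM-Sketch fails to give $x$ the strictly larger estimate with probability

$$O\Bigl(d\Bigl(\frac kw+\frac F{wp_x^2}+\frac1{Np_x^2}\Bigr)\Bigr).$$

*Proof* Except with probability $2d(k+1)/w$, neither $x$ nor $y$ shares a counter with another member of $\{1,\dots,k\}\cup\{y\}$. Call the items outside this set the tail, and let $P$ be their total probability.

For $z\in\{x,y\}$ and a row $r$, count the arrivals of $z$ and of the tail items that collide with $z$ in row $r$. This count has mean $N(p_z+P/w)$ and variance at most $N+N^2F/w$. By Chebyshev's inequality, it deviates from its mean by $Np_x/4$ or more with probability at most $16(1/N+F/w)/p_x^2$. If none of these events occurs, every counter of $x$ exceeds every counter of $y$. ∎

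### B. Zipf Distributions

*Corollary 5.3:* Fix $\alpha,\varepsilon\in(0,1)$. There is a constant $\gamma>0$ such that the following holds for all large $n$. Let $p_j\propto j^{-\alpha}$ for $1\le j\le n$. Let $x$ have rank $k\le n^{1-\varepsilon}$, let $y$ be absent or have rank at least $2k$, and put $R=k^\alpha n^{1-\alpha}$.

1. Suppose that $N\le\exp(n^\gamma)$ and that some decoder for a CU-Sketch with $d\ge2$ rows succeeds with probability at least $0.51$. Then $m\ge n^\gamma$. If $d\le n^\gamma$, then moreover $m=\Omega\bigl(R/(d^7\ln^3n)\bigr)$.
2. For fixed $d$ and $N\ge n^2$, comparing CU-Sketch estimates succeeds with probability at least $0.9$ for some $m=O(R)$.
3. For fixed $d\ge1$ and $N\ge n^2$, comparing CM-Sketch estimates succeeds with probability at least $0.9$ for some $m=O(k)$ if $\alpha>1/2$, some $m=O(k\ln n)$ if $\alpha=1/2$, and some $m=O(k^{2\alpha}n^{1-2\alpha})$ if $\alpha<1/2$.

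*Proof* We have $p_j=\Theta(j^{-\alpha}n^{\alpha-1})$, so $p_x=\Theta(1/R)$. Also, $n^{1-\alpha}\le R\le n^{1-\alpha\varepsilon}$.

For the first claim, let $\gamma_0=\varepsilon\min(\alpha,1-\alpha)/5$ and $\rho=n^{-\gamma_0}$. We will choose $\gamma\le\gamma_0$, and we may assume that $m\le R$. Declare light all items of rank above $n^{1-\varepsilon/2}$, other than $y$.

The non-light items have total probability $O(n^{-(1-\alpha)\varepsilon/2})=o(\rho)$, so $\beta=1-o(1)$. Moreover, $q^*=O(n^{\alpha\varepsilon/2-1})$, which gives

$$q^*m\ln(N+2)=O(n^{\gamma_0-\alpha\varepsilon/2})=o(\rho).$$

The instance is therefore $\rho$-diffuse, and $\rho\le m^{-\gamma_0}$. By Theorem 4.11, the success probability is at most

$$\tfrac12+O\bigl(d^7\ln^3n\cdot m/R\bigr)+(d\ln n)^Cn^{-\gamma_0/4}.$$

Take $C\ge1$ and $\gamma=\gamma_0/(8C)$. If $d\le n^\gamma$, the last term is $o(1)$, so $m=\Omega(R/(d^7\ln^3n))$. This exceeds $n^\gamma$ because $8\gamma<1-\alpha$. If $d>n^\gamma$, then $m\ge d>n^\gamma$.

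For the upper bounds, note that $p_y\le2^{-\alpha}p_x$. The proofs of Lemmas 5.1 and 5.2 apply with $(1-2^{-\alpha})Np_x/2$ in place of $Np_x/4$, which changes only their constants. We have $Np_x^2\to\infty$, and $F/p_x^2=k^{2\alpha}\sum_{k<j\le n}j^{-2\alpha}$ satisfies the three stated bounds. ∎

Up to logarithmic factors, conservative update thus multiplies the required memory by at least $(n/k)^{\min(\alpha,1-\alpha)}$ for fixed $d\ge2$. For the skew $0.6$ used in the experiments of [9] and for $k=1$, the requirement grows from $O(1)$ counters to $n^{0.4-o(1)}$.

The corollary also limits debiasing. Suppose that $n^2\le N\le\exp(n^\gamma)$ and that $m$ is below the bound in its first claim. Then no estimator that sees the array and the queried tuple can have error below $Np_x/3$, with probability $0.9$, both for $x$ and for an absent item. Otherwise, comparing its two answers would succeed with probability at least $0.8-o(1)$.

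## VI. Discussion

A smaller overestimate does not make a sketch more informative. The counters of a CM-Sketch accumulate evidence over the whole stream, so its ability to order items is governed by the $\ell_2$ norm of the tail. On diffuse i.i.d. streams, the counters of a CU-Sketch keep meeting and lose that evidence. Its ability to order items is governed by the total mass of the tail.

Einziger and Friedman [9] ask how to configure the sketch for minimal memory. For ordering under the conditions of Corollary 5.3, a single row is polynomially better than any fixed larger number of rows, because with one row conservative update has no effect. When the goal is a small overestimate, conservative update remains at least as good as the plain sketch.

Our results are asymptotic, and we have not optimized the constants or the factor $d^7\ln^3(1/\rho)$. The proof covers the sketch with separate rows and without aging. It does not cover decoders that are given the hash values of all items. Extending it to such decoders and to the single-array variant of [6], and removing the logarithmic factor, are natural next steps.

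## References

[1] Y. Ben Mazziane, S. Alouf, and G. Neglia. Analyzing count min sketch with conservative updates. *Computer Networks*, 217, 2022.

[2] Y. Ben Mazziane and O. Marfoq. Count-min sketch with conservative updates: Worst-case analysis. arXiv:2405.12034, 2024.

[3] P. Berenbrink, A. Czumaj, A. Steger, and B. Vöcking. Balanced allocations: The heavily loaded case. *SIAM J. Comput.*, 35(6), 2006.

[4] G. Bianchi, K. Duffy, D. Leith, and V. Shneer. Modeling conservative updates in multi-hash approximate count sketches. In *ITC 24*, 2012.

[5] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1), 2004.

[6] S. Cohen and Y. Matias. Spectral Bloom filters. In *ACM SIGMOD*, 2003.

[7] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 55(1), 2005.

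[8] F. Deng and D. Rafiei. New estimation algorithms for streaming data: Count-min can do more. Manuscript, 2007.

[9] G. Einziger and R. Friedman. A formal analysis of conservative update based approximate counting. In *ICNC*, 2015.

[10] G. Einziger, R. Friedman, and B. Manes. TinyLFU: A highly efficient cache admission policy. *ACM Trans. Storage*, 13(4), 2017.

[11] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *ACM SIGCOMM*, 2002.

[12] É. Fusy and G. Kucherov. Count-min sketch with variable number of hash functions: An experimental study. In *SPIRE*, 2023.

[13] É. Fusy and G. Kucherov. Phase transition in count approximation by count-min sketch with conservative updates. In *CIAC*, 2023.

[14] Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 47(4), 2015.

[15] D. Ting. Count-min: Optimal estimation and tight error bounds using empirical error distributions. In *ACM KDD*, 2018.

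[16] D. Unruh. Random oracles and auxiliary input. In *CRYPTO*, 2007.
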